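# The price of time consistency in mean-field stochastic linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be lost by following a linear closed-loop equilibrium strategy in a mean-field stochastic linear quadratic problem with deterministic coefficients and nonnegative weights. Suppose that the mean-field terms occur only in the cost, and that the weights of the variance and of the squared mean differ by at most a fraction $\eta<1$ of the latter. Then every such equilibrium costs at most $1/(1-\eta^2)$ times the pre-committed optimum, whatever the dimension, the horizon and the state equation. This constant is best possible. The bound extends, with a larger constant, to mean-field state equations satisfying an explicit smallness condition.

We then consider long horizons, with constant coefficients, positive definite running weights and mean-field terms only in the cost. If the running weight of the variance is at most twice that of the mean, stabilizability is equivalent to the existence of a stationary equilibrium. This equilibrium is unique and is the exponential limit of the finite-horizon equilibria. The factor $2$ is sharp. Examples show that open-loop equilibria obey no comparable cost bound, and that the variational and multi-person closed-loop equilibria can differ in cost by an arbitrary factor.

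**Keywords.** Mean-field linear quadratic problems, time inconsistency, closed-loop equilibrium strategies, pre-committed optimum, Riccati system, stabilizability.

**AMS Mathematics subject classification.** 93E20, 49N10, 49N70.

## 1. Introduction

Fix a one-dimensional Brownian motion $W$ on a complete probability space, with augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$, and put $\mathbb E_t:=\mathbb E[\,\cdot\,|\mathcal F_t]$. Let $\mathscr U[t,T]$ be the space of square integrable, progressively measurable, $\mathbb R^m$-valued controls. The $\mathbb R^n$-valued state satisfies

$$
\begin{cases}
dX=\big[AX+\widetilde A\,\mathbb E_tX+Bu+\widetilde B\,\mathbb E_tu\big]ds+\big[CX+\widetilde C\,\mathbb E_tX+Du+\widetilde D\,\mathbb E_tu\big]dW(s),\\
X(t)=x.
\end{cases}\tag{1.1}
$$

For a symmetric matrix $M$ we write $M[y]:=\langle My,y\rangle$ and $M[y,y']:=\langle My,y'\rangle$. With

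$$
Y:=\begin{pmatrix}X\\u\end{pmatrix},\qquad N:=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix},\qquad \widetilde N:=\begin{pmatrix}\widetilde Q&\widetilde S^\top\\\widetilde S&\widetilde R\end{pmatrix},
$$

the cost functional is

$$
J(u;t,x)=\frac12\mathbb E_t\Big\{\int_t^T\big(N[Y]+\widetilde N[\mathbb E_tY]\big)ds+G[X(T)]+\widetilde G[\mathbb E_tX(T)]\Big\}.\tag{1.2}
$$

Let $\mathscr N:=N+\widetilde N$ and $\mathscr G:=G+\widetilde G$. Then $J=J_{\rm m}+J_{\rm v}$, where

$$
\begin{aligned}
2J_{\rm m}&:=\int_t^T\mathscr N[\mathbb E_tY]ds+\mathscr G[\mathbb E_tX(T)],\\
2J_{\rm v}&:=\mathbb E_t\Big\{\int_t^TN[Y-\mathbb E_tY]ds+G[X(T)-\mathbb E_tX(T)]\Big\}.
\end{aligned}
$$

Thus $(\mathscr N,\mathscr G)$ weighs the mean and $(N,G)$ weighs the variance.

**Problem (MF-SLQ).** Minimize $J(u;t,x)$ over $u\in\mathscr U[t,T]$. The infimum $V(t,x)$ is called the *pre-committed value*.

The conditioning time in (1.1) and (1.2) moves with the controller, so a minimizer chosen today is usually abandoned tomorrow. The accepted remedy is to look for an equilibrium among the controller's successive selves; see Basak–Chabakauri [2] and Björk–Khapko–Murgoci [3].

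Open-loop equilibria were studied by Hu–Jin–Zhou [6] and T. Wang [16]. Yong [19] constructed closed-loop equilibria as limits of multi-person games. Solvability results for equilibrium Riccati equations can be found in [19], Ma–Wang [10] and H. Wang–Yong [15]. Our starting point is T. Wang [17], who defined closed-loop equilibrium strategies (CLESs) by spike variations and characterized them through a system of four Riccati equations. He showed that they differ, in general, from the pre-committed strategies, the open-loop equilibria and the equilibria of [19].

These results describe the strategies, but do not say how well they perform. An equilibrium is only required to resist infinitesimally short deviations. Each self distorts the plans of its predecessors, and the distortions might accumulate without limit. It is not even clear that an equilibrium stabilizes a stabilizable system. We obtain the following answers, for deterministic coefficients, nonnegative weights and linear strategies.

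- Suppose (1.1) has no mean-field terms, and $\pm\widetilde N\le\eta\mathscr N$, $\pm\widetilde G\le\eta\mathscr G$ with $\eta<1$. The worst possible ratio between the cost of a CLES and $V$ is exactly
$$\frac1{1-\eta^2}.$$
The upper bound extends, with a larger constant, to (1.1) under a pointwise smallness condition (Theorems 2.1 and 2.3).

- Suppose (1.1) has no mean-field terms, the coefficients are constant, and $0<N\le2\mathscr N$. A stationary CLES exists if and only if the system is stabilizable. It is then unique, and the finite-horizon CLESs converge to it exponentially for all nonnegative terminal weights (Theorem 2.2).

- For every $\kappa>2$ there are stable systems with $N=\kappa\mathscr N$ that have several stationary CLESs, or none, or whose equilibrium cost grows exponentially with the horizon (Theorem 2.3).

- The worst ratio for open-loop equilibria is infinite for every $\eta>0$. With mean-field terms in (1.1), the equilibrium of [19] can be almost optimal while that of [17] is worse by any prescribed factor (Examples 2.1 and 2.2).

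The proofs rest on one observation. Although a CLES is only locally optimal, its mean trajectory is a global minimizer of a deterministic problem in which the noise is priced by the second Riccati matrix.

Performance comparisons in particular models appear in [2] and Possamaï–Rodriguez Polo [11]. Worst-case cost ratios for present-biased agents on graphs were studied by Kleinberg–Oren–Raghavan [8]. Our passage from an equilibrium inequality to a cost ratio is in the spirit of the smoothness arguments for the price of anarchy (Roughgarden [12]). We know of no earlier bound for Problem (MF-SLQ) that is uniform in the system and the horizon.

On long horizons, the time-consistent theory is classical [1], and the pre-committed mean-field problem was solved by Huang–Li–Yong [7]. Chen–Li–Wang [4] prove existence of stationary equilibria under non-exponential discounting, for systems that are stable without control. Non-convergence of Riccati recursions in games is discussed in [13]. We take the use of Thompson's metric from Gaubert–Qu [5], who treat the order-preserving Riccati flow of a time-consistent problem. We apply that metric to a map on trajectories, and our argument needs no order preservation.

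Section 2 states the results and compares the solution concepts. Section 3 contains the proofs, and Section 4 some concluding remarks.

## 2. Preliminary notations and main results

Matrices carry the operator norm, and $K$ denotes a constant that may change from line to line. We use the following hypotheses.

**(H1)** All coefficients are deterministic, measurable and bounded. The matrices $N,\mathscr N,G,\mathscr G$ are symmetric and nonnegative.

**(H2)** For some $\delta>0$, both $N$ and $\mathscr N$ are bounded below by $\delta\,\mathrm{diag}(0,I_m)$.

**(H3)** $\widetilde A=\widetilde C=0$ and $\widetilde B=\widetilde D=0$.

Script letters denote sums: $\mathscr A:=A+\widetilde A$, $\mathscr R:=R+\widetilde R$, and so on. For $y=(x,v)\in\mathbb R^n\times\mathbb R^m$, put

$$
\sigma y:=\mathscr Cx+\mathscr Dv,\qquad\widetilde\sigma y:=\widetilde Cx+\widetilde Dv,\qquad\widetilde by:=\widetilde Ax+\widetilde Bv.
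$$

Given a gain $\Theta$, let $A_\Theta:=A+B\Theta$ and $C_\Theta:=C+D\Theta$. Define $\widetilde A_\Theta,\widetilde C_\Theta,\mathscr A_\Theta,\mathscr C_\Theta$ in the same way. For a symmetric matrix $M$ of order $n+m$, define $M_\Theta$ by $M_\Theta[x]:=M[(x,\Theta x)]$.

In [17], feedback acts on the auxiliary state

$$
d\mathscr X=(\mathscr A\mathscr X+\mathscr Bu)ds+(\mathscr C\mathscr X+\mathscr Du)dW(s),\tag{2.1}
$$

which equals $X$ under (H3).

**Definition 2.1** ([17]). A function $\Theta\in L^2(0,T;\mathbb R^{m\times n})$ is a *CLES* if, for all $x_0\in\mathbb R^n$, $t\in[0,T)$ and $v\in\mathbb R^m$,

$$
\liminf_{\varepsilon\downarrow0}\frac{J(u^\varepsilon;t,\mathscr X(t))-J(u;t,\mathscr X(t))}{\varepsilon}\ge0.
$$

Here $u=\Theta\mathscr X$, $u^\varepsilon=\Theta\mathscr X^\varepsilon+vI_{[t,t+\varepsilon]}$, and $\mathscr X,\mathscr X^\varepsilon$ are the corresponding solutions of (2.1) starting from $(0,x_0)$.

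The *cost of a strategy* is $J^\Theta(t,x):=J(\Theta\mathscr X;t,x)$, where $\mathscr X(t)=x$.

For $n\times n$ matrices $Z,Z'$ with $Z'$ symmetric, define the symmetric matrix $H(Z,Z')$ by

$$
H(Z,Z')[y]:=Z'[\widetilde\sigma y]-2\langle\widetilde by,Zx\rangle-2\langle\widetilde\sigma y,Z\sigma y\rangle,\qquad y=(x,v).
$$

In this notation, the system of [17] is

$$
\begin{cases}
-\dot U_1=\mathscr A_\Theta^\top U_1+U_1\mathscr A_\Theta+\mathscr C_\Theta^\top U_2\mathscr C_\Theta+\mathscr N_\Theta,\\
-\dot U_2=\mathscr A_\Theta^\top U_2+U_2\mathscr A_\Theta+\mathscr C_\Theta^\top U_2\mathscr C_\Theta+N_\Theta+H(U_3,U_4)_\Theta,\\
-\dot U_3=A^\top U_3+U_3\mathscr A_\Theta+C^\top U_3\mathscr C_\Theta-U_4\widetilde A_\Theta-C^\top U_4\widetilde C_\Theta+Q+S^\top\Theta,\\
-\dot U_4=A^\top U_4+U_4A+C^\top U_4C+Q,\\
U_1(T)=\mathscr G,\qquad U_2(T)=U_3(T)=U_4(T)=G.
\end{cases}\tag{2.2}
$$

**Lemma 2.1** ([17, Theorem 2.1]). *Under (H1), $\Theta$ is a CLES if and only if, almost everywhere, $\mathscr R+\mathscr D^\top U_2\mathscr D\ge0$ and*

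$$
(\mathscr R+\mathscr D^\top U_2\mathscr D)\Theta+\mathscr S+\mathscr B^\top U_1+\mathscr D^\top U_2\mathscr C=0.\tag{2.3}
$$

We shall see that $U_2\ge0$, so the inequality is automatic. Under (H1) and (H2) there is exactly one CLES (Lemma 3.3). Under (H3) we have $H=0$, and the first two equations of (2.2) form a closed system with (2.3). We call it the *reduced system*.

The matrix $U_4$ does not depend on $\Theta$. Let $\Lambda$ be a constant with $U_4\le\Lambda I$ on $[0,T]$. Our first result is the following.

**Theorem 2.1.** *Suppose (H1) holds. Let $\eta,\zeta\ge0$ satisfy $\eta+\zeta<1$, and put*

$$
\lambda:=\frac1{(1-\zeta)^2-\eta^2}.
$$

*Assume that, for almost every time and every $y=(x,v)$,*

$$
-\eta\mathscr N\le\widetilde N\le\eta\mathscr N,\qquad-\eta\mathscr G\le\widetilde G\le\eta\mathscr G,\tag{2.4}
$$

$$
\Lambda\Big(|\widetilde\sigma y|^2+2\sqrt\lambda\,\big(|\widetilde by|\,|x|+|\widetilde\sigma y|\,|\sigma y|\big)\Big)\le\zeta\,\mathscr N[y].\tag{2.5}
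$$

*Then every CLES $\Theta$ satisfies, for all $(t,x)$ and $u\in\mathscr U[t,T]$,*

$$
J^\Theta(t,x)\le J_{\rm m}(u;t,x)+\lambda J_{\rm v}(u;t,x).\tag{2.6}
$$

*Hence $J^\Theta\le\lambda V$. In particular, (H1), (H3) and (2.4) with $\eta<1$ imply*

$$
V(t,x)\le J^\Theta(t,x)\le\frac{V(t,x)}{1-\eta^2}.\tag{2.7}
$$

**Remark 2.1.** Suppose a classical quadratic cost is supplemented by $\gamma$ times the corresponding variance, so that $(N,G)=(1+\gamma)(\mathscr N,\mathscr G)$. Then $\eta=|\gamma|$. Under (H3), with $\gamma=0.1$, giving up commitment costs at most about one percent. The control weights may be singular.

In the general case, let the coefficients be constant, $\mathscr N>0$, and $dX=AXds+CXdW$ mean-square stable. Then $\Lambda$ can be chosen independently of $T$. For any fixed $\zeta\in(0,1-\eta)$, condition (2.5) therefore holds on all horizons when $\widetilde A,\widetilde B,\widetilde C,\widetilde D$ are small enough.

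Next assume (H3) and constant coefficients. A matrix $\Psi$ is a *stabilizer* if all solutions of $dX=A_\Psi Xds+C_\Psi XdW$ satisfy $\mathbb E\int_0^\infty|X|^2ds<\infty$. This is equivalent to exponential decay in mean square. A *stationary CLES* is a stabilizer satisfying Definition 2.1 for the cost (1.2) with $T=\infty$ and no terminal terms. We write $\Theta_T$ for the CLES on $[0,T]$.

**Theorem 2.2.** *Suppose (H1) and (H3) hold, the coefficients are constant, and*

$$
0<N\le2\mathscr N.\tag{2.8}
$$

*The following are equivalent:*

*(a) a stabilizer exists;*

*(b) for some $G,\mathscr G\ge0$, one has $\sup_TJ^{\Theta_T}(0,x)<\infty$ for every $x$;*

*(c) a stationary CLES exists.*

*In this case the stationary CLES $\Theta_\infty$ is unique. There are $\Pi_\infty,P_\infty>0$ and $\nu>0$ such that, for all $G,\mathscr G\ge0$ and $0\le t\le T$,*

$$
|\Theta_T(t)-\Theta_\infty|+|U_1(t)-\Pi_\infty|+|U_2(t)-P_\infty|\le Ke^{-\nu(T-t)},\tag{2.9}
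$$

*with $K$ independent of $t$ and $T$.*

No relation between $G$ and $\mathscr G$ is required, so terminal variance penalties of any size are allowed. The convergence persists under small mean-field terms in the state equation.

**Corollary 2.1.** *In the setting of Theorem 2.2, suppose that $0$ is a stabilizer, and fix $G,\mathscr G\ge0$. If (H3) is replaced by the assumption that $\widetilde A,\widetilde B,\widetilde C,\widetilde D$ are constant and sufficiently small, then $\Theta_T(t)$ and all four matrices $U_i(t)$ converge exponentially as $T-t\to\infty$.*

Neither the constant in (2.7) nor the factor in (2.8) can be improved.

**Theorem 2.3.** *Fix $\kappa>0$. Consider problems with constant coefficients satisfying (H1)–(H3), with $m=1$ and $(N,G)=\kappa(\mathscr N,\mathscr G)$.*

*(i) If $\kappa\le2$, the supremum of $J^\Theta(0,x)/V(0,x)$ over all such problems and their CLESs is $1/(\kappa(2-\kappa))$, read as $+\infty$ for $\kappa=2$. It is already approached with $n=1$.*

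*(ii) If $\kappa>2$, each of the following occurs for some problem in which $\mathscr N>0$ and $0$ is a stabilizer:*

- *$n=1$, and there are at least three stationary CLESs;*
- *$n=2$, and there is no stationary CLES;*
- *$n=2$, $G=0$, and $J^{\Theta_T}(0,x)$ grows exponentially in $T$ for some $x$.*

In the last case, using no control at all has bounded cost.

### I. Equilibrium strategy vs naive strategy

Assume (H1)–(H3). Let $\bar P$ solve the classical stochastic Riccati equation with weights $(N,G)$. Let $(\bar\Pi,\widehat\Theta)$ solve the first equation of (2.2) together with (2.3), with $(\bar\Pi,\bar P,\widehat\Theta)$ in place of $(U_1,U_2,\Theta)$. These functions exist and are bounded, and $2V(t,x)=\bar\Pi(t)[x]$; see [18], [9].

The pre-committed control for $(t,x)$ begins with the action $\widehat\Theta(t)x$. Thus $\widehat\Theta$ is the *naive strategy*, followed by a controller who re-optimizes at every instant; compare [15]. It satisfies a dual bound, in which $N$ and $\mathscr N$ exchange roles.

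**Proposition 2.1.** *Suppose (H1)–(H3) hold, and $\pm\widetilde N\le\widehat\eta N$, $\pm\widetilde G\le\widehat\eta G$ with $\widehat\eta<1$. Then*

$$
J^{\widehat\Theta}(t,x)\le\frac{V(t,x)}{1-\widehat\eta^{\,2}}.
$$

*In the class of Theorem 2.3 with $\kappa>1/2$, the resulting constant $\kappa^2/(2\kappa-1)$ is best possible.*

For a variance-averse controller ($\kappa>1$), the naive strategy therefore has the better worst case. For $1/2<\kappa<1$ the order is reversed.

### II. Open-loop equilibria have no bounded price

An *open-loop equilibrium strategy* is defined as in Definition 2.1, but with $u^\varepsilon=\Theta\mathscr X+vI_{[t,t+\varepsilon]}$, where $\mathscr X$ is unperturbed. Assume (H1), (H3), $n=m=1$, $S=0$ and $\widetilde N=0$. By [16], restated in [17, Lemma 2.2], $\Theta$ is such a strategy if and only if

$$
(R+D^2P_2)\Theta+BP_1+DCP_2=0,
$$

where $-\dot P_i=(A+A_\Theta)P_i+CC_\Theta P_2+Q$ for $i=1,2$, with $P_1(T)=\mathscr G$ and $P_2(T)=G$.

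**Example 2.1.** For $\varepsilon\in(0,1)$, consider

$$
dX=(3X+u)(ds+dW),\qquad2J=\mathbb E_t\Big\{\int_t^T(X^2+u^2)ds+X(T)^2\Big\}+\varepsilon\,(\mathbb E_tX(T))^2.
$$

The feedback $u=-4X$ gives $2V(0,x)\le17x^2$ for every $T$. By (2.7), the CLES costs at most $V/(1-\varepsilon^2)$.

For the open-loop equilibrium, put $p=P_2$, $h=P_1-P_2$ and $\theta=-3-\Theta$. As functions of the remaining time $\tau=T-s$,

$$
p'=(3-4\theta)p+1,\qquad h'=(3-\theta)h,\qquad\theta=\frac{p+h-3}{1+p},\qquad(p,h)(0)=(1,\varepsilon).
$$

Both $p$ and $h$ stay positive. We have $p'<0$ when $p=20$, and $h'<0$ when $h>2p+6$. Hence $p\le20$ and $h\le46$. The open-loop equilibrium strategy thus exists and is unique for every $T$.

The equation for $h$ gives $\int_0^T\theta\,d\tau\ge3T-\log(46/\varepsilon)$. Since $\theta^2-2\theta\ge4\theta-9$,

$$
2J^\Theta(0,x)\ge\mathbb EX(T)^2=x^2\exp\int_0^T(\theta^2-2\theta)d\tau\ge(\varepsilon/46)^4e^{3T}x^2.
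$$

An arbitrarily small mean-field term makes the open-loop equilibrium exponentially expensive.

### III. Comparison of the two closed-loop equilibria

When $S=\widetilde S=0$, the equilibrium of [19] is given by the reduced system with $(\mathscr A,\mathscr B,\mathscr C,\mathscr D)$ in place of $(A,B,C,D)$; see [17, (2.29)–(2.30)]. Consequently, for constant coefficients satisfying (2.8), that system obeys (2.9) whenever (2.1) is stabilizable, regardless of the size of the mean-field terms in (1.1).

Suppose now that $\widetilde N=0$ and $\widetilde G=0$. Let $\mathscr J$ be (1.2) with $X$ replaced by $\mathscr X$. This is a time-consistent functional, and the equilibrium of [19] minimizes it. One might hope to replace (2.5) by the requirement that $J$ be uniformly close to $\mathscr J$. The next example rules this out.

**Example 2.2.** Let $\varepsilon,\mu\in(0,1)$, $c=\sqrt{2-\mu}$ and $\chi=X_1-\mathbb E_tX_1$. Consider

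$$
\begin{cases}
dX_1=-X_1ds+cX_1dW,\\
dX_2=-X_2ds+c\chi\,dW,\\
dX_3=\big(-X_3+\varepsilon(\chi-X_2)\big)ds+u\,dW,
\end{cases}
$$

$$
2J=\mathbb E_t\Big\{\int_t^T(\mu X_1^2+2X_3^2+u^2)ds+X_1(T)^2+X_3(T)^2\Big\}.
$$

The auxiliary equation is obtained by setting $\chi=0$.

- *The two functionals are close.* For every control, $X_1=\mathscr X_1$, and this component contributes exactly $x_1^2$ to $2J$ and to $2\mathscr J$. Moreover,
$$
\Delta(s):=X_3(s)-\mathscr X_3(s)=\varepsilon cx_1e^{-(s-t)}\int_t^s(W(r)-W(t))dr.
$$
Therefore
$$
\mathbb E_t\Big\{\int_t^T2\Delta^2ds+\Delta(T)^2\Big\}=\varepsilon^2c^2x_1^2\int_0^{T-t}r^2e^{-2r}dr\le\varepsilon^2x_1^2.
$$
Minkowski's inequality yields $(1-\varepsilon)^2\mathscr J\le J\le(1+\varepsilon)^2\mathscr J$ for all $T,t,x,u$.

- *The equilibrium of [19] is almost optimal.* We have $\mathscr J(u)=\mathscr J(0)+\mathbb E_t\int_t^Tu^2ds$. That equilibrium is therefore $u=0$, and its cost $J$ is at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2V$.

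- *The CLES is far from optimal.* Condition (2.3) forces $\Theta=(\theta,0,0)$, with $\theta=-c(U_2)_{13}/(1+(U_2)_{33})$. We compute these entries by polarizing (3.1) below, writing $r=s-t$. Starting from $(0,0,1)$, the process $X^0$ in that formula is $(0,0,e^{-r})$. Starting from $(1,0,0)$, it satisfies $X^0_1-X^0_2=e^{-r}$ and $\mathbb EX^0_3=\varepsilon re^{-r}$. Hence
$$
(U_2)_{33}=1,\qquad(U_2)_{13}(t)=\frac\varepsilon2\big(1-e^{-2(T-t)}\big),\qquad\theta(t)=-\frac{c\varepsilon}4\big(1-e^{-2(T-t)}\big).
$$
For $x=(1,0,0)$, the control cost alone gives
$$
\liminf_{T\to\infty}2J^\Theta(0,x)\ge\frac{c^2\varepsilon^2}{16\mu},\qquad\text{whereas}\qquad2J(0;0,x)\le(1+\varepsilon)^2.
$$

For fixed $\varepsilon$, the ratio of the two equilibrium costs is unbounded as $\mu\downarrow0$.

## 3. Proofs of the main results

### I. Reduction to a deterministic problem

A *path from $(t,x)$* is a deterministic pair $y=(\xi,v)$ with $v\in L^2(t,T;\mathbb R^m)$ and

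$$
\dot\xi=\mathscr A\xi+\mathscr Bv,\qquad\xi(t)=x.
$$

The *path of $\Theta$* is the one with $v=\Theta\xi$. We introduce the quadratic forms

$$
\mathbf M[y]:=\int_t^T\mathscr N[y]ds+\mathscr G[\xi(T)],\qquad\mathbf F[y]:=\int_t^TN[y]ds+G[\xi(T)],\qquad\mathbf S_Z[y]:=\int_t^TZ[\sigma y]ds.
$$

The associated bilinear forms are denoted by $\mathbf M[y,y']$, and so on.

**Lemma 3.1.** *Assume (H1), let $\Theta\in L^2(t,T;\mathbb R^{m\times n})$, and let $U_1,\dots,U_4$ solve (2.2). Let $u=\Theta\mathscr X$ with $\mathscr X(t)=x$, and let*

$$
dX^0=(AX^0+Bu)ds+(CX^0+Du)dW,\qquad X^0(t)=x+e,
$$

*where $e\in\mathbb R^n$. Then*

$$
U_2(t)[x]+2\langle U_3(t)x,e\rangle+U_4(t)[e]=\mathbb E\Big\{\int_t^TN[(X^0,u)]ds+G[X^0(T)]\Big\}.\tag{3.1}
$$

*In particular, $U_2,U_4\ge0$ and $|U_3|^2\le|U_2|\,|U_4|$. If $y$ is the path of $\Theta$ from $(t,x)$, then*

$$
2J^\Theta(t,x)=U_1(t)[x]=\mathbf M[y]+\mathbf S_{U_2}[y],\tag{3.2}
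$$

$$
U_2(t)[x]=\mathbf F[y]+\mathbf S_{U_2}[y]+\int_t^TH(U_3,U_4)[y]ds.\tag{3.3}
$$

*Proof.* The difference $\mathcal E:=X^0-\mathscr X$ satisfies

$$
d\mathcal E=(A\mathcal E-\widetilde A_\Theta\mathscr X)ds+(C\mathcal E-\widetilde C_\Theta\mathscr X)dW.
$$

By the last three equations of (2.2), the drift of

$$
U_2[\mathscr X]+2\langle U_3\mathscr X,\mathcal E\rangle+U_4[\mathcal E]
$$

is $-N[(\mathscr X+\mathcal E,\Theta\mathscr X)]$. This proves (3.1). Differentiating $U_1[\xi]$ and $U_2[\xi]$ gives the second equality of (3.2), and (3.3).

Let $X$ solve (1.1) with $u=\Theta\mathscr X$. Then $\mathbb E_tX=\mathbb E_t\mathscr X=\xi$, so $2J_{\rm m}=\mathbf M[y]$. The pair $(\mathscr X-\xi,X-\mathscr X)$ starts from zero and has conditional mean zero. It solves the same equations as $(\mathscr X,\mathcal E)$, with the additional noise $(\sigma y,0)dW$. Repeat the application of Itô's formula. The terms linear in this pair have conditional mean zero, and we obtain $2J_{\rm v}=\mathbf S_{U_2}[y]$. ∎

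**Lemma 3.2.** *Assume (H1). Let $Z\ge0$ be bounded and measurable. Suppose $(\Pi,\Theta)$, with $\Theta\in L^2$ and $\Pi(T)=\mathscr G$, satisfies the first equation of (2.2) and condition (2.3), with $(\Pi,Z)$ in place of $(U_1,U_2)$. Let $y$ be the path of $\Theta$ from $(t,x)$. Then every path $y'$ from $(t,x)$ satisfies*

$$
\mathbf M[y,y']+\mathbf S_Z[y,y']=\Pi(t)[x].\tag{3.4}
$$

*Consequently,*

$$
\Pi(t)[x]=\mathbf M[y]+\mathbf S_Z[y]\le\mathbf M[y']+\mathbf S_Z[y'],\tag{3.5}
$$

$$
2\mathbf M[y]-2\mathbf M[y,y']+\mathbf S_Z[y]\le\mathbf S_Z[y'].\tag{3.6}
$$

*Proof.* Write $y=(\xi,\Theta\xi)$, $y'=(\xi',\Theta\xi'+w)$ and $\mathscr W:=\mathscr N+\sigma^\top Z\sigma$. Condition (2.3) says that $\langle\mathscr B^\top\Pi\xi,w\rangle=-\mathscr W[y,(0,w)]$. Therefore

$$
\frac d{ds}\Pi[\xi,\xi']=-\mathscr W[y,(\xi',\Theta\xi')]+\langle\mathscr B^\top\Pi\xi,w\rangle=-\mathscr W[y,y'].
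$$

Integration gives (3.4). Thus $y$ is orthogonal to $y'-y$ for the nonnegative form $\mathbf M+\mathbf S_Z$, which proves (3.5). Finally,

$$
2\mathbf M[y]+2\mathbf S_Z[y]=2\mathbf M[y,y']+2\mathbf S_Z[y,y']\le2\mathbf M[y,y']+\mathbf S_Z[y]+\mathbf S_Z[y'].\qquad∎
$$

The next lemma is auxiliary. For results of this type on two-equation systems, see [19], [15].

**Lemma 3.3.** *Under (H1) and (H2) there is exactly one CLES, and it is bounded.*

*Proof.* Since $U_2\ge0$, condition (2.3) determines $\Theta$ from $(U_1,U_2)$. Substitution in (2.2) gives an ordinary differential equation that is locally Lipschitz near $\{U_2\ge0\}$. This proves uniqueness and local existence.

On the maximal interval of existence, Lemma 3.1 gives $U_1,U_2\ge0$. Applying (3.5) to the path with zero control yields

$$
|U_1(t)|\le K+K\int_t^T|U_2|ds.
$$

By (3.1), the standard estimate for linear SDEs, (H2) and (3.2),

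$$
U_2(t)[x]\le K\Big(|x|^2+\mathbb E\int_t^T|\Theta\mathscr X|^2ds\Big)\le K\big(|x|^2+U_1(t)[x]\big).
$$

The constants do not depend on $\Theta$. Gronwall's inequality bounds $U_1$ and $U_2$, and hence $U_3$. The solution therefore extends to $[0,T]$. ∎

### II. The cost bounds

*Proof of Theorem 2.1.*

**Step 1. An algebraic inequality.** For any two paths,

$$
(\mathbf F+\zeta\mathbf M)[y]\le2\mathbf M[y]-2\mathbf M[y,y']+\lambda(\mathbf F-\zeta\mathbf M)[y'].\tag{3.7}
$$

It suffices to check this at each time and for the terminal terms. By (2.4), $N$ and $\mathscr N$ have the same kernel. Modulo that kernel, choose a basis in which $\mathscr N$ is the identity and $N$ is diagonal, with entries $\mu\in[1-\eta,1+\eta]$. The claim becomes

$$
(2-\mu-\zeta)a^2-2ab+\lambda(\mu-\zeta)b^2\ge0,\qquad a,b\in\mathbb R.
$$

The coefficients of $a^2$ and $b^2$ are positive, and their product is $\lambda\big((1-\zeta)^2-(1-\mu)^2\big)\ge1$. This proves the claim. The same argument applies to $G$ and $\mathscr G$.

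**Step 2. A comparison problem.** For $\varepsilon>0$, put $N^\varepsilon:=N+\varepsilon\,\mathrm{diag}(0,I_m)$. The classical problem with coefficients $(A,B,C,D)$ and weights $(N^\varepsilon,G)$ has a Riccati solution $P^\varepsilon\ge0$ and a bounded optimal gain $\Psi$; see [14]. This means that $P^\varepsilon(T)=G$ and

$$
\dot P^\varepsilon[x]+2P^\varepsilon[x,Ax+Bv]+P^\varepsilon[Cx+Dv]+N^\varepsilon[(x,v)]\ge0,\tag{3.8}
$$

with equality for $v=\Psi x$. Comparison with the zero control gives $P^\varepsilon\le U_4\le\Lambda I$.

Substituting $A_\Psi=\mathscr A_\Psi-\widetilde A_\Psi$ and $C_\Psi=\mathscr C_\Psi-\widetilde C_\Psi$ in the equality case gives

$$
-\dot P^\varepsilon=\mathscr A_\Psi^\top P^\varepsilon+P^\varepsilon\mathscr A_\Psi+\mathscr C_\Psi^\top P^\varepsilon\mathscr C_\Psi+N^\varepsilon_\Psi+H(P^\varepsilon,P^\varepsilon)_\Psi.
$$

Since $\lambda\ge1$, condition (2.5) implies $H(P^\varepsilon,P^\varepsilon)\ge-\zeta\mathscr N$. The path $y'$ of $\Psi$ from $(t,x)$ therefore satisfies

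$$
(\mathbf F-\zeta\mathbf M)[y']+\mathbf S_{P^\varepsilon}[y']\le P^\varepsilon(t)[x].\tag{3.9}
$$

**Step 3. We prove that $U_2\le\lambda P^\varepsilon$.** Let $z(s)$ be the positive part of the largest eigenvalue of $U_2(s)-\lambda P^\varepsilon(s)$. By Lemma 3.1,

$$
|U_3|\le\sqrt{\Lambda(\lambda\Lambda+z)}\le\sqrt\lambda\,\Lambda+z.
$$

Hence (2.5) gives $H(U_3,U_4)\le\zeta\mathscr N+KzI$.

Let $|x|=1$, and let $y$ be the path of $\Theta$ from $(t,x)$. Then $|y|^2\le K(1+|\Theta|^2)$. Put $I(t):=\int_t^T(1+|\Theta|^2)z\,ds$. Using (3.3), then (3.7) and (3.6), and finally (3.9), we obtain

$$
\begin{aligned}
U_2(t)[x]&\le(\mathbf F+\zeta\mathbf M)[y]+\mathbf S_{U_2}[y]+KI(t)\\
&\le\lambda(\mathbf F-\zeta\mathbf M)[y']+\mathbf S_{U_2}[y']+KI(t)\\
&\le\lambda P^\varepsilon(t)[x]+\mathbf S_{U_2-\lambda P^\varepsilon}[y']+KI(t).
\end{aligned}
$$

Since $y'$ is bounded, it follows that $z(t)\le KI(t)$. Here $K$ may depend on $\varepsilon$, $\Theta$ and $T$, but not on $t$. Gronwall's inequality gives $z=0$.

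**Step 4. Comparison with an arbitrary control.** Let $u\in\mathscr U[t,T]$, and let $Y=(X,u)$ be given by (1.1). Almost surely, $\bar y:=\mathbb E_tY$ is a path from $(t,x)$. The fluctuation $(\check X,\check u):=Y-\bar y$ satisfies

$$
d\check X=(A\check X+B\check u)ds+(C\check X+D\check u+\sigma\bar y)dW,\qquad\check X(t)=0.
$$

Apply Itô's formula to $P^\varepsilon[\check X]$. The cross term containing $\sigma\bar y$ has conditional mean zero, so (3.8) yields

$$
\mathbf S_{P^\varepsilon}[\bar y]\le2J_{\rm v}(u;t,x)+\varepsilon\,\mathbb E_t\int_t^T|\check u|^2ds.
$$

By (3.2), (3.5) and Step 3,

$$
2J^\Theta(t,x)\le\mathbf M[\bar y]+\lambda\mathbf S_{P^\varepsilon}[\bar y]\le2J_{\rm m}+2\lambda J_{\rm v}+\lambda\varepsilon\,\mathbb E_t\int_t^T|\check u|^2ds.
$$

Letting $\varepsilon\downarrow0$ proves (2.6). Under (H3), condition (2.5) holds with $\zeta=0$, which gives (2.7). ∎

*Proof of the bound in Proposition 2.1.* Put $\widehat\lambda:=1/(1-\widehat\eta^{\,2})$. The relative eigenvalues $\mu$ of Step 1 now satisfy $|1-1/\mu|\le\widehat\eta$. Therefore

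$$
2a^2-2ab+\mu b^2\ge(2-1/\mu)a^2\ge\mu a^2/\widehat\lambda.
$$

Let $y$ be the path of $\widehat\Theta$, and $y'$ the path of the optimal gain associated with $\bar P$. The preceding inequality and (3.6), with $Z=\bar P$, give

$$
\widehat\lambda^{-1}\mathbf F[y]+\mathbf S_{\bar P}[y]\le\mathbf F[y']+\mathbf S_{\bar P}[y']=\bar P(t)[x].
$$

Let $U_2$ be given by (2.2) with gain $\widehat\Theta$. By (3.3), the matrix $Z':=U_2-\widehat\lambda\bar P$ satisfies $Z'(t)[x]\le\mathbf S_{Z'}[y]$. Gronwall's inequality gives $Z'\le0$. Thus

$$
2J^{\widehat\Theta}=\mathbf M[y]+\mathbf S_{U_2}[y]\le\widehat\lambda\big(\mathbf M[y]+\mathbf S_{\bar P}[y]\big)=2\widehat\lambda V.
$$

Sharpness is proved in Subsection V. ∎

### III. A contraction estimate

In this subsection and the next, we work under the assumptions of Theorem 2.2 and write $(\Pi,P)$ for $(U_1,U_2)$.

Suppose a stabilizer $\Psi$ exists. Then there is $L>0$ with

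$$
A_\Psi^\top L+LA_\Psi+C_\Psi^\top LC_\Psi=-I.\tag{3.10}
$$

In particular, $A_\Psi$ is Hurwitz. The square integrable paths on $[t,\infty)$ from $(t,x)$ thus form a nonempty closed affine subspace of $L^2(t,\infty;\mathbb R^{n+m})$. Its direction $\mathcal V_t$ consists of the square integrable paths from $(t,0)$. Every such path has $\xi\in H^1$, so $\xi(s)\to0$ as $s\to\infty$.

Let $Z$ be a bounded, measurable, uniformly positive definite function on $[0,\infty)$. The inner product

$$
(y,y')_Z:=\int_t^\infty\big(\mathscr N[y,y']+Z[\sigma y,\sigma y']\big)ds
$$

is equivalent to the usual one. Let $y$ be the path from $(t,x)$ of least norm. It depends linearly on $x$, so we may define

$$
\mathcal T(Z)(t)[x]:=\int_t^\infty\big(N[y]+Z[\sigma y]\big)ds.
$$

The minimizer is obtained by inverting a coercive operator on $\mathcal V_t$. Hence $y$ and $\mathcal T(Z)(t)$ depend smoothly on $Z$ and on the weights, in the $L^\infty$ norm.

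**Lemma 3.4.** *If $E$ is symmetric and $-dZ\le E\le dZ$ on $[0,\infty)$, then the derivative of $\mathcal T$ satisfies*

$$
\big|(\mathcal T'(Z)E)(t)[x]\big|\le\varrho\,d\,\mathcal T(Z)(t)[x],
$$

*where $\varrho<1$ depends only on the coefficients and on an upper bound for $Z$.*

*Proof.* Put $\alpha:=\int_t^\infty N[y]ds$ and $\beta:=\int_t^\infty Z[\sigma y]ds$. All integrals below are over $[t,\infty)$.

We have $(y,\phi)_Z=0$ for every $\phi\in\mathcal V_t$. The derivative $y_1\in\mathcal V_t$ of $y$ in the direction $E$ therefore satisfies

$$
(y_1,\phi)_Z=-\int E[\sigma y,\sigma\phi]ds.
$$

Define $w\in\mathcal V_t$ by

$$
(w,\phi)_Z=\int\big(N[y,\phi]+Z[\sigma y,\sigma\phi]\big)ds,\qquad\phi\in\mathcal V_t.\tag{3.11}
$$

Then

$$
(\mathcal T'(Z)E)(t)[x]=\int E[\sigma y]ds+2(w,y_1)_Z=\int E[\sigma y,\sigma(y-2w)]ds.
$$

Taking $\phi=w$ in (3.11) and using $N\le2\mathscr N$, we get

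$$
\begin{aligned}
\int Z[\sigma(y-2w)]ds&=\beta+\int\big(4N[y,w]-4\mathscr N[w]\big)ds\\
&\le\beta+\int\big(4N[y,w]-2N[w]\big)ds\le\beta+2\alpha.
\end{aligned}
$$

By the Cauchy–Schwarz inequality,

$$
\big|(\mathcal T'(Z)E)(t)[x]\big|\le d\sqrt{\beta(\beta+2\alpha)}=d\sqrt{(\alpha+\beta)^2-\alpha^2}.
$$

Finally, $|x|^2=-2\int\langle\xi,A\xi+Bv\rangle ds\le K\alpha$. Comparison with the path of $\Psi$ gives $\alpha+\beta\le2(y,y)_Z\le K|x|^2$. Thus $\alpha/(\alpha+\beta)$ is bounded away from zero for $x\ne0$. ∎

### IV. Long horizons

*Proof of Theorem 2.2.*

**Step 1. Stationary CLESs and constant solutions.** For a stabilizer $\Theta$, the first two equations of (2.2), without terminal conditions, have a unique constant solution $(\Pi_\Theta,P_\Theta)$, and it is nonnegative. If a control equals $\Theta X$ after time $T$, its cost after $T$, as seen from $t<T$, is

$$
\tfrac12\mathbb E_tP_\Theta[X(T)]+\tfrac12(\Pi_\Theta-P_\Theta)[\mathbb E_tX(T)].
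$$

Lemma 2.1, with terminal weights $(\mathscr G,G)=(\Pi_\Theta,P_\Theta)$, shows that $\Theta$ is a stationary CLES exactly when (2.3) holds.

Conversely, a nonnegative constant solution of the reduced system satisfies $\mathbb E\int_0^\infty N_\Theta[X]ds\le P[x]$, so its gain is a stabilizer. Stationary CLESs thus correspond bijectively to nonnegative constant solutions. This step uses only $N,\mathscr N>0$.

Clearly (c) implies (a). Under (b), the values of the classical problem with running cost $|X|^2+|u|^2$ and zero terminal cost are bounded in $T$. Its Riccati matrices increase to a constant solution of the classical equation, whose gain is a stabilizer by the same argument. So (b) implies (a).

From now on assume (a). Fix $G,\mathscr G\ge0$ and move the terminal time to $0$. By Lemma 3.3, $(\Pi,P)$ is defined on $(-\infty,0]$.

**Step 2. The solution is bounded.** Let $\rho(t)$ be the least $\rho\ge1$ such that $P\le\rho L$ on $[t,0]$. For $|x|=1$, let $y=(\xi,v)$ and $y'$ be the paths of $\Theta$ and $\Psi$ from $(t,x)$. By (3.10),

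$$
\int_0^\infty L[C_\Psi e^{rA_\Psi}x]dr=L[x]-\int_0^\infty|e^{rA_\Psi}x|^2dr\le(1-\delta)L[x]
$$

for some $\delta>0$. Together with (3.5), this gives

$$
\mathbf M[y']\le K,\qquad\mathbf S_P[y']\le(1-\delta)\rho(t)L[x],\qquad\mathbf M[y]\le\Pi(t)[x]\le K\rho(t),\tag{3.12}
$$

with constants independent of $t$.

We claim that

$$
|\xi(0)|^2/\rho(t)\to0\qquad(t\to-\infty).\tag{3.13}
$$

Let $\mathcal H$ be the Hilbert space of pairs $(\phi,e)$, with $\phi:(-\infty,0]\to\mathbb R^{n+m}$ and $e\in\mathbb R^n/\ker\mathscr G$, under the squared norm

$$
\int_{-\infty}^0\big(\mathscr N[\phi]+P[\sigma\phi]\big)ds+\mathscr G[e].
$$

Regard a path as an element of $\mathcal H$ by extending it by zero and pairing it with its terminal state. Let $\pi_t$ be the projection onto the orthogonal complement of the paths from $(t,0)$. By (3.4), $y=\pi_ty'$. The projections $\pi_t$ decrease as $t\downarrow-\infty$, so they converge strongly.

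For $t\le-1$,

$$
\xi(0)=\int_{-1}^0\big(\xi+(1+s)(A\xi+Bv)\big)ds.
$$

Since $\mathscr N>0$, each coordinate of $\xi(0)$ equals $(y,r)_{\mathcal H}=(y',\pi_tr)_{\mathcal H}$ for some $r\in\mathcal H$ independent of $t$. The family $y'/\sqrt{\rho(t)}$ is bounded in $\mathcal H$ by (3.12). It tends to zero uniformly on compact intervals, and so does its terminal state. Hence it tends weakly to zero. Since $\pi_tr$ converges in norm, (3.13) follows. By linearity, the convergence is uniform in $|x|=1$.

Now (3.3), (2.8) and (3.6) give

$$
P(t)[x]\le2\mathbf M[y]+\mathbf S_P[y]+G[\xi(0)]\le2\mathbf M[y,y']+\mathbf S_P[y']+G[\xi(0)].
$$

By (3.12) and (3.13),

$$
P(t)\le\Big(\big(1-\delta+o(1)\big)\rho(t)+K\sqrt{\rho(t)}\Big)L.
$$

If $\rho$ were unbounded, there would be times $t_k\to-\infty$ at which $\rho(t_k)\to\infty$ is the largest eigenvalue of $L^{-1}P(t_k)$. This contradicts the last inequality. Thus $P$ is bounded, and so is $\Pi$ by (3.12). In particular, (b) holds.

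**Step 3. Bounded solutions on $[0,\infty)$ are fixed points of $\mathcal T$.** Consider any nonnegative bounded solution $(\Pi,P)$ of the reduced system on $[0,\infty)$. Its gain is bounded, so its path $y=(\xi,\Theta\xi)$ from $(t,x)$ satisfies

$$
\Pi(t)[x]\ge\int_t^{t+1}\mathscr N[y]ds\ge c|x|^2
$$

for some $c>0$. Likewise, $P$ is uniformly positive definite. Also $\frac d{ds}\Pi[\xi]\le-c'\,\Pi[\xi]$ for some $c'>0$, so $y$ decays exponentially.

We may therefore integrate to infinity in the proofs of (3.3) and (3.4). This shows that $y$ is the path of least norm for $(\cdot,\cdot)_P$, and that

$$
\Pi(t)[x]=(y,y)_P,\qquad P=\mathcal T(P).\tag{3.14}
$$

The argument remains valid when $Q$ and $\mathscr Q$ are changed by small bounded functions of time.

**Step 4. Uniqueness and convergence.** Let $(\Pi_0,P_0)$ and $(\Pi_1,P_1)$ be two solutions as in Step 3. Put

$$
\Xi:=\log\big(P_0^{-1/2}P_1P_0^{-1/2}\big),\qquad d:=\sup_{s\ge0}|\Xi(s)|<\infty,\qquad Z_h:=P_0^{1/2}e^{h\Xi}P_0^{1/2}.
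$$

The number $d$ is the supremum of the Thompson distances between $P_0(s)$ and $P_1(s)$. For $h\in[0,1]$, the functions $Z_h$ are uniformly bounded and uniformly positive definite, and $-dZ_h\le\partial_hZ_h\le dZ_h$. Lemma 3.4 gives

$$
\big|\partial_h\log\mathcal T(Z_h)(t)[x]\big|\le\varrho d,\qquad x\ne0.
$$

Integrating in $h$ and using (3.14), we find

$$
\Big|\log\frac{P_1(t)[x]}{P_0(t)[x]}\Big|\le\varrho d.
$$

The supremum of the left side over $t$ and $x$ is $d$. Hence $d=0$, and the two solutions coincide by (3.14). Time translates of a bounded solution are bounded solutions, so any such solution is constant.

Return to the solution of Step 2, and let $t_k\to-\infty$. By the Arzelà–Ascoli theorem, a subsequence of $(\Pi,P)(t_k+\cdot)$ converges locally uniformly to a nonnegative bounded solution on $[0,\infty)$. There is therefore exactly one nonnegative constant solution $(\Pi_\infty,P_\infty)$, and $(\Pi,P)(t)$ tends to it as $t\to-\infty$. By Step 1, (c) holds and the stationary CLES is unique.

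**Step 5. The rate.** We show that the linearization at $(\Pi_\infty,P_\infty)$, in reversed time, is Hurwitz. Otherwise the linearized system has a nonzero real solution $(\Gamma,E)$ that is bounded on $[0,\infty)$.

For small $h$, the pair $(\Pi_\infty+h\Gamma,P_\infty+hE)$ then solves the reduced system up to an error $O(h^2)$, uniformly in time. Absorbing this error into $\mathscr Q$ and $Q$, we may apply Step 3. Smooth dependence on the weights gives

$$
P_\infty+hE(t)=\mathcal T(P_\infty+hE)(t)+O(h^2).
$$

Thus $E=\mathcal T'(P_\infty)E$, and Lemma 3.4 forces $E=0$. The first identity of (3.14) then gives $\Gamma=0$, a contradiction.

The convergence in Step 4 is therefore exponential. Since the gain is a smooth function of $(\Pi,P)$, (2.9) follows. ∎

*Proof of Corollary 2.1.* Consider (2.2)–(2.3) in reversed time, first under (H3). The pair $(U_1,U_2)$ converges to a rest point with Hurwitz linearization. So does $U_4$, because $0$ is a stabilizer.

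The equation for $U_3$ is linear with convergent coefficients. Its limiting linear part is

$$
Z\mapsto A^\top Z+ZA_{\Theta_\infty}+C^\top ZC_{\Theta_\infty}.
$$

This operator generates the semigroup $Z\mapsto\mathbb E[\Phi_0(\tau)^\top Z\Phi_\infty(\tau)]$, where $\Phi_0$ and $\Phi_\infty$ are the fundamental matrices for the gains $0$ and $\Theta_\infty$. The semigroup decays exponentially by the Cauchy–Schwarz inequality.

Hence the full solution converges to a rest point whose linearization is block triangular and Hurwitz. Such a rest point persists under small changes of the coefficients, and so does the membership of a given initial point in its basin of attraction. ∎

### V. Sharpness

*Proof of Theorem 2.3.* Primes on Riccati variables denote derivatives in the remaining time $\tau$. Consider

$$
dX=-\tfrac\beta2X\,ds+(X+u)dW,\qquad N=\mathrm{diag}(q,\kappa)=\kappa\mathscr N.\tag{3.15}
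$$

With $p=U_2$ and $\pi=U_1$, the reduced system gives $\Theta=-p/(1+p)$ and

$$
p'=q-\beta p+f(p),\qquad\pi'=\frac q\kappa-\beta\pi+\frac p{1+p},\tag{3.16}
$$

where

$$
f(p):=p\,g(p),\qquad g(p):=\frac{1+\kappa p}{(1+p)^2}.
$$

**Step 1. Proof of (i).** For $\kappa<2$, the upper bound is (2.7) with $\eta=|\kappa-1|$.

For the lower bound, take $q=0$, $\mathscr G=1$ and $\beta=1-\varepsilon$ with $\varepsilon\in(0,1)$. When $\kappa\le2$, the function $g$ decreases strictly from $1$ to $0$. Thus $p(\tau)$ converges to the positive root $p_\varepsilon$ of

$$
\varepsilon=1-g(p)=\frac{p(2-\kappa+p)}{(1+p)^2}.
$$

As $\varepsilon\downarrow0$, we have $p_\varepsilon\to0$ and $\varepsilon/p_\varepsilon\to2-\kappa$.

The pre-committed equations are

$$
\bar p'=-\beta\bar p+\frac{\kappa\bar p}{\kappa+\bar p},\qquad\bar\pi'=-\beta\bar\pi+\frac{\bar p}{1+\bar p}.
$$

Hence $\bar p(\tau)\to\bar p_\varepsilon:=\kappa\varepsilon/(1-\varepsilon)$. For $x\ne0$,

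$$
\lim_{T\to\infty}\frac{J^{\Theta_T}(0,x)}{V(0,x)}=\frac{p_\varepsilon(1+\bar p_\varepsilon)}{\bar p_\varepsilon(1+p_\varepsilon)}\longrightarrow\frac1{\kappa(2-\kappa)}\qquad(\varepsilon\downarrow0).
$$

**Step 2. Several stationary CLESs.** Let $\kappa>2$. Then $g(0)=1$, $g'(0)=\kappa-2>0$ and $g(\infty)=0$. Choose $1<\beta<\max g$, so that $0$ is a stabilizer of (3.15).

As $p$ increases from $0$, the function $p(\beta-g(p))$ is first positive, then negative, and finally tends to $+\infty$. It therefore takes every sufficiently small value $q>0$ at least three times. Each such $p$ gives a nonnegative constant solution of (3.16). By Step 1 of Subsection IV, we obtain three distinct stationary CLESs.

**Step 3. Nonexistence and exponential growth.** Still with $\kappa>2$, direct computation gives

$$
f'(p)=\frac{1+(2\kappa-1)p}{(1+p)^3},\qquad g(p)^2-f'(p)=\frac{(\kappa-1)^2p^2}{(1+p)^4}.
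$$

The maximum of $f'$ on $[0,\infty)$ is attained at $p_0:=(\kappa-2)/(2\kappa-1)>0$. Put $c:=g(p_0)$, and choose

$$
f'(p_0)<\beta<c^2,\qquad q:=\beta p_0-f(p_0).
$$

Then $\beta>f'(0)=1$ and $q>0$. The function $q-\beta p+f(p)$ is strictly decreasing on $[0,\infty)$ and vanishes at $p_0$.

For $0\le\omega<(c^2-\beta)/2$, put $\alpha:=2c^2-\beta-2\omega>c^2$. Consider

$$
\begin{cases}
dX_1=\big(-\tfrac\beta2X_1+X_2\big)ds+(X_1+u)dW,\\
dX_2=-\tfrac\alpha2X_2\,ds+cX_2\,dW,
\end{cases}
\qquad N=\mathrm{diag}(q,1,\kappa)=\kappa\mathscr N.
$$

The system is triangular, with $\beta>1$ and $\alpha>c^2$, so $0$ is a stabilizer.

Let $(p,r)$ be the first row of $U_2$. Then $\Theta=-(p,cr)/(1+p)$, and

$$
C_\Theta^\top U_2C_\Theta+\kappa\Theta^\top\Theta=C^\top U_2C+(\kappa-2-p)\Theta^\top\Theta.
$$

Consequently,

$$
p'=q-\beta p+f(p),\qquad r'=\Big(c\,g(p)-\frac{\alpha+\beta}2\Big)r+p.
$$

At $p=p_0$, the coefficient of $r$ equals $\omega$.

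If $\omega=0$, a nonnegative constant solution would have $p=p_0$ and $0=r'=p_0$. This is impossible, so there is no stationary CLES.

If $\omega>0$, take $G=\mathscr G=0$. Then $p$ increases to $p_0$ and $r$ is positive for $\tau>0$. The coefficient of $r$ tends to $\omega$, so $r(\tau)\ge e^{\omega\tau/2}$ for large $\tau$. By (3.2) and (3.3), $U_2\le\kappa U_1$. Since $U_2\ge0$, for $x=(0,1)$ and large $T$ we obtain

$$
2J^{\Theta_T}(0,x)\ge\frac{r(T)^2}{\kappa\,p(T)}\ge\frac{e^{\omega T}}{\kappa p_0}.\qquad∎
$$

*Proof of sharpness in Proposition 2.1.* Use the problem of Step 1, now with any $\kappa>1/2$. The naive gain is $\widehat\Theta=-\bar p/(1+\bar p)$. Its matrices $p=U_2$ and $\pi=U_1$ satisfy

$$
p'=-\big(\beta-(1+\bar p)^{-2}\big)p+\kappa\widehat\Theta^2,\qquad\pi'=-\beta\pi+(1+\bar p)^{-2}p+\widehat\Theta^2.
$$

We have $\beta-(1+\bar p_\varepsilon)^{-2}=(2\kappa-1)\varepsilon+O(\varepsilon^2)$, which is positive for small $\varepsilon$. Hence $p$ and $\pi$ converge as $\tau\to\infty$, and both limits are asymptotic to $\kappa^3\varepsilon/(2\kappa-1)$ as $\varepsilon\downarrow0$. The limit of $\bar\pi$ is asymptotic to $\kappa\varepsilon$. The cost ratio therefore approaches

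$$
\frac{\kappa^2}{2\kappa-1}=\frac1{1-(1-1/\kappa)^2}.\qquad∎
$$

## 4. Concluding remarks

When the mean-field terms occur only in the cost, the performance of closed-loop equilibria is governed by the ratio of the variance weight to the mean weight. For proportional weights with ratio $\kappa<2$, the exact worst-case price of time consistency is $1/(\kappa(2-\kappa))$. For constant coefficients and positive definite running weights, the classical theory of the stationary regulator survives up to and including $\kappa=2$, and fails in general for every larger ratio.

Several questions remain. We have not determined the best constant in Theorem 2.1 when $\zeta>0$, and Corollary 2.1 gives no explicit range for the mean-field coefficients. Condition (2.4) excludes a pure variance criterion, for which the weight of the mean vanishes. Finally, our argument uses a closed linear equation for the mean, so it does not cover random coefficients or nonlinear strategies.
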